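# Bounds for Bayesian D-Optimal Designs via a Single QR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Eswar, Rao, and Saibaba on D-optimal sensor placement by column subset selection. The theorem bounds the D-optimality criterion of $k$ sensors from both sides in terms of a truncated singular value decomposition (SVD). Its original proof rests on singular value inequalities for submatrices and for products. We show that neither is needed. After one unpivoted QR factorization, the criterion is twice the log-volume of a parallelepiped whose heights can be bounded from both sides by inspection. The same lines give a sharper lower bound, from which we derive a guarantee for sensors chosen by volume sampling.

## 1. Introduction

In a Bayesian inverse problem, the uncertainty left after inference depends on where the data were collected. Optimal experimental design (OED) asks which $k$ of $m$ candidate sensors should be used, and the D-optimality criterion ranks the choices by their expected information gain. Exact maximization is NP-hard [7, Proposition 3.1], so one looks for inexpensive selections with provable guarantees.

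Eswar, Rao, and Saibaba [7] obtain such guarantees by treating the sensors as the columns of a matrix $A$. Their central result, [7, Theorem 3.2], bounds the criterion in terms of the leading singular values of $A$ and a $k\times k$ block of its right singular vectors. It underlies their guarantees for deterministic selection and for leverage score sampling, as well as the upper bounds for their adjoint-free method.

The proof in [7] estimates every singular value of the selected columns and then combines the estimates into a determinant. In this paper, we estimate the determinant directly. The criterion does not change when the selected columns are mixed by an orthogonal matrix, and a suitable mixing exposes a triangular pattern from which both bounds can be read off.

**Contributions and features.** Section 2 fixes the setting and discusses earlier work. The contributions are as follows.

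1. **A simpler proof:** We prove [7, Theorem 3.2] in full (Section 3.1). One two-sided estimate gives both the lower and the upper bound. No interlacing theorem, min-max principle, product inequality, or monotonicity of the determinant is used.
2. **A sharper bound:** The proof attaches a separate factor to each singular value (Section 3.2). The resulting bound also implies the refinement in [7, Appendix C.1].
3. **Volume sampling:** The sharper bound gives a guarantee in expectation with the factor $\sqrt{m-k+1}$ (Section 4). The existence result in [7, Section 3.3] has the factor $\sqrt{1+k(m-k)}$.

The proofs are in Section 5. Appendix A verifies the two determinant identities on which the main proof relies.

## 2. Preliminaries

We set up the notation, recall the design problem and its literature, and list the tools needed later.

### 2.1. Notation and matrix preliminaries

Write $[m]=\{1,\dots,m\}$. For an index set $S$, the matrices $M(S,:)$ and $M(:,S)$ consist of the corresponding rows and columns of $M$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

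Fix an SVD of $A\in\mathbb R^{n\times m}$, with singular values $\sigma_1\ge\dots\ge\sigma_m\ge0$ (padded with zeros if $n<m$). We use it only in the form

$$A^TA=VD^2V^T,\qquad D=\operatorname{diag}(\sigma_1,\dots,\sigma_m),\tag{2.1}$$

where $V\in\mathbb R^{m\times m}$ is orthogonal. Let $V_k$ contain the first $k$ columns of $V$, and let $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$.

The first $k$ columns $\Pi_1$ of an $m\times m$ permutation matrix $\Pi$ select a set $S$ of $k$ indices. As in [7], put

$$C=A\Pi_1=A(:,S),\qquad V_{11}=V_k^T\Pi_1=V_k(S,:)^T.$$

### 2.2. Background on inverse problems and OED

Consider a linear inverse problem with forward operator $F\in\mathbb R^{m\times n}$, a Gaussian prior with covariance $\Gamma_{\rm pr}$, and Gaussian noise with covariance $\eta^2I$. Each column of $A=\eta^{-1}\Gamma_{\rm pr}^{1/2}F^T$ represents one sensor. The D-optimality criterion, which is twice the expected information gain, is

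$$\phi(S)=\Psi(A(:,S)),\qquad\text{where}\quad \Psi(G)=\log\det(I+GG^T).$$

We denote by $S^{\rm opt}$ a maximizer of $\phi$ among sets of size $k$. In everything that follows, $A$ is an arbitrary real matrix.

**Challenges and related work.** The criterion depends on all the singular values of $C$, whereas the classical Golub–Klema–Stewart estimate [8, Theorem 5.5.2] controls only the smallest. The proof in [7, Section 7.1], the simplest earlier proof we know, extends that estimate to every singular value. It uses the monotonicity of singular values under deletion of rows once, and the inequality $\sigma_j(XY)\le\sigma_j(X)\|Y\|_2$ twice. Both facts are normally derived from the Courant–Fischer theorem [3, Chapter III].

Several later papers contain related statements. Chen, Ji, and Saibaba [4, Theorem 1] give the same bounds for a kernel matrix $K$, which is the case $A=\eta^{-1}K^{1/2}$. Haddock, Murray, and Scott [9, Lemma 3.2] prove a block version of the upper bound by interlacing. Xu [14, Theorem 1] uses monotonicity of the determinant in the Löwner order to obtain a lower bound involving $\det V_{11}$.

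**Other related work.** The ingredients of our argument are not new. The view of $\phi$ as a log-volume of a matrix augmented by the identity is taken from [7, Section 3.1]. Bounding a height by an edge length is the usual proof of Hadamard's inequality [10, Theorem 7.8.1]. Bases adapted to a chain of eigenspaces are familiar from Wielandt's minimax principle [3, Chapter III].

For a triangular matrix $T$, the inequality $\det(I+TT^T)\ge\prod_j(1+t_{jj}^2)$ is a known consequence of Weyl's inequalities [13]; see [12] for block versions. Our lower estimate amounts to a direct proof of it. The observation that the identity block keeps every height at least $1$ appears in [9, Lemma 3.1]. What we add is that one QR factorization of $V(S,:)$ makes both elementary height estimates strong enough to prove the theorem.

### 2.3. QR factorization and volume

Every $k\times m$ matrix with $k\le m$, of any rank, has an unpivoted QR factorization [8, Section 5.2]. For a set $S$ of size $k$, we write

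$$V(S,:)=QR,\qquad R=(r_{ij})=\begin{bmatrix}R_{11}&R_{12}\end{bmatrix},\tag{2.2}$$

where $Q\in\mathbb R^{k\times k}$ is orthogonal and $R_{11}\in\mathbb R^{k\times k}$ is upper triangular.

We also need two identities. The first is Sylvester's,

$$\det(I+GG^T)=\det(I+G^TG).\tag{2.3}$$

The second says that volume is base times height (see, e.g., [11, Lemma 3.4]). If $B$ has rows $b_1,\dots,b_k$, then

$$\det(BB^T)=\prod_{j=1}^kh_j^2,\qquad h_j=\operatorname{dist}\big(b_j,\operatorname{span}\{b_{j+1},\dots,b_k\}\big).\tag{2.4}$$

The span of the empty set is $\{0\}$.

## 3. Column subset selection for OED

Section 3.1 states the theorem and compares the two proofs. Section 3.2 records what else the new proof gives.

### 3.1. Structural bounds on the D-optimality of $C$

**Theorem 3.1** (Eswar, Rao, and Saibaba [7, Theorem 3.2]). *Let $A\in\mathbb R^{n\times m}$ and $1\le k\le\operatorname{rank}(A)$. If $S$ is a set of $k$ indices for which $V_{11}$ is nonsingular, then*

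$$\Psi\big(\Sigma_k/\|V_{11}^{-1}\|_2\big)\le\phi(S)\le\phi(S^{\rm opt})\le\Psi(\Sigma_k)\le\phi([m]).$$

*Proof.* See Section 5.1. ∎

The proof in [7] is also brief, but its work is done by the singular value inequalities that it quotes. The present proof quotes no inequality and never considers the singular values of $C$. Apart from the ordering of the $\sigma_j$, it uses three facts:

- The distance from a vector to a subspace is at most the length of the vector.
- Discarding entries does not lengthen a vector.
- No entry of a matrix exceeds its spectral norm in absolute value.

The earlier proof passes through bounds on the individual singular values of $C$. These are not part of the theorem, and our proof does not produce them.

### 3.2. A refined lower bound

Theorem 3.1 divides all $k$ singular values by the same number. Stopping our proof one step early gives each its own factor.

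**Corollary 3.2.** *For every set $S$ of $k$ indices, with $R$ as in (2.2),*

$$\sum_{j=1}^k\log(1+\sigma_j^2r_{jj}^2)\le\phi(S)\le\sum_{j=1}^k\log(1+\sigma_j^2).\tag{3.1}$$

*No assumption on the rank of $A$ or of $V_{11}$ is needed.*

*Proof.* See Section 5.1. ∎

To interpret the bound, suppose that $V_{11}$ is nonsingular. Then $|r_{jj}|$ is the distance from the $j$th column of $V_k(S,:)$ to the span of the preceding columns. It measures how well the chosen sensors distinguish the $j$th singular vector from the more dominant ones.

The gain over Theorem 3.1 can be large. Let $t=m-k+1$, let $e_i$ be the coordinate vectors of $\mathbb R^m$, and take

$$V_k=\begin{bmatrix}e_1&\cdots&e_{k-1}&(e_k+\dots+e_m)/\sqrt t\end{bmatrix},\qquad A=\Sigma_kV_k^T,\qquad S=[k].$$

Then $V_{11}=\operatorname{diag}(1,\dots,1,t^{-1/2})$ and $C=\Sigma_kV_{11}$, so the lower bound in (3.1) is an equality. The lower bound in Theorem 3.1 misses $\phi(S)$ by an amount that tends to $(k-1)\log t$ as $\sigma_k\to\infty$.

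**Connection to other bounds.** Continue to assume that $V_{11}$ is nonsingular, and let $V_{(j,j)}$ be its leading $j\times j$ block. In [7, Appendix C.1], the divisor of $\sigma_j$ is improved to the smaller of $\|V_{11}^{-1}\|_2$ and $\|V_{(j,j)}^{-1}\|_2$. This also follows from (3.1). Indeed, $|r_{jj}|=\|V(S,[j])\,x\|_2$ for some $x\in\mathbb R^j$ with $x_j=1$. If $V_{(j,j)}$ is invertible, keeping the first $j$ entries of this vector gives

$$|r_{jj}|\ge\|V_{(j,j)}^Tx\|_2\ge1/\|V_{(j,j)}^{-1}\|_2.$$

Moreover, $r_{jj}^2\le1$ and $\prod_jr_{jj}^2=(\det V_{11})^2$. Hence (3.1) implies $\phi(S)\ge\Psi(\Sigma_k)+2\log|\det V_{11}|$, which is the bound of [14, Theorem 1] for the matrix $I+A^TA$.

## 4. Randomized subset selection

The authors of [7, Section 9] ask whether volume sampling or determinantal point processes can help in sensor placement. Consider the distribution on sets of size $k$ given by

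$$\mathbb P(S)=\big(\det V_k(S,:)\big)^2.\tag{4.1}$$

These probabilities sum to one by the Cauchy–Binet formula. The distribution was studied for column subset selection in [2], and randomly pivoted QR applied to $V_k^T$ samples from it in $O(k^2m)$ operations [6, Proposition 10.11].

**Corollary 4.1** (Volume sampling). *If $S$ is drawn from (4.1), then*

$$\Psi\big(\Sigma_k/\sqrt{m-k+1}\big)\le\mathbb E[\phi(S)]\le\phi(S^{\rm opt})\le\Psi(\Sigma_k).$$

*Proof.* See Section 5.2. ∎

This factor cannot be reached by estimating $\|V_{11}^{-1}\|_2$ in Theorem 3.1. Take $k=m-1\ge2$, and let the columns of $V_k$ span the orthogonal complement of the all-ones vector. For every $S$, we have $V_{11}^TV_{11}=I_k-\mathbf 1\mathbf 1^T/m$, where $\mathbf 1\in\mathbb R^k$ is the all-ones vector. Thus $\|V_{11}^{-1}\|_2=\sqrt m$, while the factor in Corollary 4.1 is $\sqrt2$.

## 5. Proofs

Section 5.1 contains the entire proof of the main theorem. It depends only on (2.1)–(2.4).

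### 5.1. Proofs of Section 3

*Proof of Theorem 3.1 and Corollary 3.2.* Let $S$ be any set of $k$ indices, and factor $V(S,:)=QR$ as in (2.2). The rows of $V(S,:)$ are orthonormal, hence so are the rows of $R$. By (2.1), $C^TC=QRD^2R^TQ^T$. Therefore (2.3) and (2.4) give

$$\phi(S)=\log\det(I_k+RD^2R^T)=\sum_{j=1}^k\log h_j^2,$$

where the $h_j$ are the heights of $B=\begin{bmatrix}I_k&RD\end{bmatrix}$. The $j$th row of $B$ is

$$b_j=\big(\,0,\dots,0,\ 1,\ 0,\dots,0\ \big|\ 0,\dots,0,\ \sigma_jr_{jj},\ \sigma_{j+1}r_{j,j+1},\ \dots,\ \sigma_mr_{jm}\big).$$

All later rows vanish in positions $j$ and $k+j$. Subtracting a combination of them from $b_j$ therefore leaves the entries $1$ and $\sigma_jr_{jj}$ unchanged, and so

$$1+\sigma_j^2r_{jj}^2\ \le\ h_j^2\ \le\ \|b_j\|_2^2\ =\ 1+\sum_{i\ge j}\sigma_i^2r_{ji}^2\ \le\ 1+\sigma_j^2.$$

The last step uses $\sigma_i\le\sigma_j$ for $i\ge j$ and $\sum_ir_{ji}^2=1$. Taking logarithms and summing over $j$ proves (3.1).

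The upper bound in (3.1) holds for every set of size $k$, including $S^{\rm opt}$. Together with (2.1) and (2.3), it gives

$$\phi(S)\le\phi(S^{\rm opt})\le\Psi(\Sigma_k)\le\sum_{j=1}^m\log(1+\sigma_j^2)=\phi([m]).$$

Finally, suppose that $V_{11}^T=QR_{11}$ is nonsingular. Since $R_{11}$ is triangular, $1/r_{jj}$ is an entry of $R_{11}^{-1}$, so

$$1/|r_{jj}|\le\|R_{11}^{-1}\|_2=\|V_{11}^{-1}\|_2.$$

The lower bound in (3.1) is therefore at least $\Psi(\Sigma_k/\|V_{11}^{-1}\|_2)$. ∎

### 5.2. Proofs of Section 4

*Proof of Corollary 4.1.* The second inequality is immediate and the third is part of Theorem 3.1. For the first, we use the standard counting argument for inverse moments under volume sampling [1, 5].

Fix $j\in[k]$ and put $J=[k]\setminus\{j\}$. If $\mathbb P(S)>0$, then $V_k(S,:)^{-1}=R_{11}^{-1}Q^T$. Its $j$th row has the same norm as the $j$th row of $R_{11}^{-1}$, which contains the entry $1/r_{jj}$. Expressing the $j$th row of $V_k(S,:)^{-1}$ by cofactors gives

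$$\frac{\mathbb P(S)}{r_{jj}^2}\le\sum_{T\subset S,\ |T|=k-1}\big(\det V(T,J)\big)^2,$$

where an empty determinant equals $1$. Each set $T$ of size $k-1$ lies in $m-k+1$ sets of size $k$. Summing over the sets $S$ of positive probability, we obtain

$$\mathbb E\big[r_{jj}^{-2}\big]\le(m-k+1)\sum_{|T|=k-1}\big(\det V(T,J)\big)^2=m-k+1.$$

The equality is the Cauchy–Binet formula for $V(:,J)^TV(:,J)=I_{k-1}$.

The function $g_j(x)=\log(1+\sigma_j^2/x)$ is nonincreasing on $x>0$. It is also convex, because $g_j''(x)=x^{-2}-(x+\sigma_j^2)^{-2}\ge0$. By (3.1) and Jensen's inequality,

$$\mathbb E[\phi(S)]\ge\sum_{j=1}^k\mathbb E\big[g_j(r_{jj}^{-2})\big]\ge\sum_{j=1}^kg_j(m-k+1)=\Psi\big(\Sigma_k/\sqrt{m-k+1}\big).$$

This is the first inequality. ∎

## 6. Conclusions

The structural bounds of [7] follow from one QR factorization and the formula for volume as a product of heights. The argument also shows that the diagonal of $R$ gives finer control of the criterion than $\|V_{11}^{-1}\|_2$ does. Two questions remain. First, does a pivoting rule that targets the left side of (3.1), and so takes the singular values into account, select better sensors in practice? Second, is there an equally direct proof of the lower bound for the adjoint-free method [7, Theorem 4.1], which has its own proof and is not treated here?

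## Appendix A. Some background results

**Identity (2.3).** Compute the determinant of

$$\begin{bmatrix}I&-G\\G^T&I\end{bmatrix}$$

by block elimination. Pivoting on the upper left block gives $\det(I+G^TG)$, and pivoting on the lower right block gives $\det(I+GG^T)$.

**Identity (2.4).** Subtract from each row of $B$ its orthogonal projection onto the span of the later rows. The result is $NB$, where $N$ is upper triangular with unit diagonal. The rows of $NB$ are mutually orthogonal and have lengths $h_1,\dots,h_k$. Hence $\det(BB^T)=\det\big(NB(NB)^T\big)=\prod_jh_j^2$.
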